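# A One-measurement Form of Simultaneous Perturbation Stochastic Approximation that Adapts to Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The one-measurement form of simultaneous perturbation stochastic approximation (SPSA) has an asymptotic covariance proportional to the noise variance plus the square of the minimum loss. This note gives a projected one-measurement algorithm in which that factor is replaced by a constant between 1 and $\pi^2/8$ times the minimum of the noise spectral density. The noise is a short-memory linear process with unknown spectrum. With suitable gains, the algorithm asymptotically matches two-measurement SPSA when the noise is uncorrelated, and needs strictly fewer measurements otherwise. For Gaussian noise with positive spectral density, the constant is optimal among procedures that probe at the same scale and have a shift-invariant normal limit. If the Gaussian spectrum has finitely many power-law zeros, of largest order $2\nu$, a block version attains the minimax mean-square rate $n^{-2(1+2\nu)/3}$ for strongly convex losses with bounded second and third derivatives.

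## 1. Introduction

SPSA minimizes a multivariate loss $L$ from noisy values of the loss alone. The standard form, SPSA2, takes two measurements per iteration (Spall, 1992). Spall (1997) proposed a one-measurement form, SPSA1, and established its asymptotic normality for martingale-type noise of variance $\sigma_\epsilon^2$. In the corrected version of that result, the covariance is proportional to $\sigma_\epsilon^2+L(\theta^*)^2$, where $\theta^*$ is the minimizer. Spall concluded that SPSA2 is usually preferable.

Later work has concentrated on the term $L(\theta^*)^2$. The remedies include deterministic perturbation cycles (Bhatnagar *et al.*, 2003) and subtraction of an earlier measurement (Abdulla and Bhatnagar, 2006; Zhang *et al.*, 2022). For noise-free measurements, Lauand and Meyn (2026) analyze antithetic and zig-zag perturbations and a washout filter. The zero-sum weights used below rest on the same cancellation idea.

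This note also reduces the other term, $\sigma_\epsilon^2$. One-measurement methods are intended for running systems, where successive errors are typically correlated. Randomized methods are known to tolerate dependent noise (Polyak and Tsybakov, 1992; Chen *et al.*, 1999), and Prokhorov *et al.* (2026) give worst-case rates for Markovian noise. Here we determine how much can be gained from the correlation, and attain that gain without knowing the correlation in advance.

Matching an input to the noise spectrum is classical in system identification (Mehra, 1974). Choosing a binary sequence against correlated errors is a known problem of experimental design (Kiefer and Wynn, 1984; Sun *et al.*, 2024). The contributions here are a limit theorem for a recursion that learns such a design while it optimizes, a matching bound that allows feedback, and the minimax rate when the spectrum has power-law zeros. For uncorrelated noise we claim no gain over SPSA2.

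## 2. Algorithm

Let $g$ be the gradient of $L:\mathbb R^p\to\mathbb R$. Let $\Pi$ be the Euclidean projection onto a known compact convex set $\Theta$. Some such safeguard is needed, since SPSA1 can diverge even for a quadratic loss (Lauand and Meyn, 2026). Starting from a fixed $\hat\theta_1\in\Theta$, iteration $k$ takes the single measurement

$$y_k=L(\hat\theta_k+c_k\Delta_k)+d_k+\epsilon_k,$$

where $\epsilon_k$ is noise and $d_k$ is an unknown drift in level. The update is

$$\hat\theta_{k+1}=\Pi(\hat\theta_k-a_k\hat g_k),\qquad \hat g_k=\frac{|w_k|\,y_k}{c_k}\,\Delta_k, \tag{1}$$

with $\Delta_k\in\{-1,1\}^p$. Apart from the projection, SPSA1 is the case of unit weights and independent perturbations. We call the following choice SPSA1W.

**Blocks.** Stage $r=1,2,\ldots$ consists of the next $2^r$ iterations. It is divided into blocks of length $m_r$, the largest power of two not exceeding $\max(r,2)$. Every block of stage $r$ takes its successive weights $w_k$ from one vector $w^{(r)}\in\mathcal W_{m_r}$, where

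$$\mathcal W_m=\Big\{w\in\mathbb R^m:\ \sum_t w_t=0,\quad \|w\|_1=m,\quad \|w\|_\infty\le m^{1/4}\Big\}.$$

**Perturbations.** At the start of block $j$, draw $\xi_j$ uniformly from $\{-1,1\}^p$, independently of the past. Within that block put

$$\Delta_k=\operatorname{sgn}(w_k)\,\xi_j,\qquad \operatorname{sgn}0=1. \tag{2}$$

**Weights.** Let $w^{(1)}=(1,-1)^T$. For $r\ge2$, cut the measurements of stage $r-1$ into consecutive vectors $Y_1,\ldots,Y_N$ of length $m_r$, and take

$$w^{(r)}\in\arg\min_{w\in\mathcal W_{m_r}}\ \sum_{i=1}^N(w^TY_i)^2, \tag{3}$$

with ties broken lexicographically. This uses no extra measurements. It requires one convex quadratic program per sign pattern, hence at most $2^r$ programs for a stage of $2^r$ iterations.

To motivate (3), suppose that the iterate and the perturbation size were frozen at $\theta$ and $c$ during a block of length $m$. The positive and negative weights each have total magnitude $m/2$, so

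$$\frac1m\sum_k\hat g_k=\xi_j\,\frac{L(\theta+c\xi_j)-L(\theta-c\xi_j)}{2c}+\frac{\xi_j}{mc}\sum_k w_k(d_k+\epsilon_k). \tag{4}$$

The first term is the SPSA2 difference quotient, whatever the weights. The weights can therefore be chosen solely to suppress the second term.

## 3. Efficiency

This section states the results, which are derived in the Appendix. We use three conditions.

**C1 (loss).** $L$ is three times continuously differentiable. The point $\theta^*$ is interior to $\Theta$, $g(\theta^*)=0$, and $H=\nabla^2L(\theta^*)$ is positive definite. Also, $(\theta-\theta^*)^Tg(\theta)>0$ on $\Theta\setminus\{\theta^*\}$.

**C2 (noise).** $\epsilon_k=\sum_{l\ge0}\psi_le_{k-l}$, where $\psi\ne0$ and $\sum_l l|\psi_l|<\infty$. Let $\mathcal F_{k-1}$ be generated by the $e_l$ with $l<k$ and the directions $\xi_j$ used through iteration $k$. For some $q\in(2,4]$ and a constant $C$, almost surely,

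$$E(e_k\mid\mathcal F_{k-1})=0,\qquad E(|e_k|^q\mid\mathcal F_{k-1})\le C,\qquad \sigma_k^2:=E(e_k^2\mid\mathcal F_{k-1})\to1 .$$

The drift is deterministic and bounded, and $|d_{k+1}-d_k|$ decays at least as fast as some negative power of $k$.

**C3 (gains).** $a_k=a/(k+A)^\alpha$ and $c_k=c/k^\gamma$, where $a,c,\gamma>0$, $A\ge0$ and $\frac12+\gamma<\alpha\le\min(1,6\gamma)$. Put $\beta=\alpha-2\gamma$, which is positive. Let $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise. The matrix $B=H-\beta_+I/(2a)$ is positive definite.

Martingale difference noise is the case $\psi=(\sigma_\epsilon,0,0,\ldots)$. The projection and the sign condition in C1 take the place of Spall's boundedness and stability assumptions.

Define the autocovariance, covariance matrices and spectral density by

$$R(l)=\sum_i\psi_i\psi_{i+|l|},\qquad \Sigma_m=[R(s-t)]_{s,t\le m},\qquad f(\omega)=\sum_lR(l)e^{-\mathrm il\omega}.$$

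The constant that governs the efficiency is

$$v_*=\inf_{m\ge1}\ \min_{w\in\mathbb R^m\setminus\{0\}}\frac{m\,w^T\Sigma_mw}{\|w\|_1^2}. \tag{5}$$

It satisfies

$$\min f\le v_*\le\min\Big\{R(0),\ \frac{\pi^2}{8}\min f\Big\}. \tag{6}$$

Indeed, $w^T\Sigma_mw\ge(\min f)\|w\|^2\ge(\min f)\|w\|_1^2/m$, and $m=1$ gives the value $R(0)$. For the last bound take $w_t=\cos\omega t$ with $\omega/\pi$ irrational. Then $w^T\Sigma_mw/m\to f(\omega)/2$ and $\|w\|_1/m\to2/\pi$, and continuity of $f$ finishes the argument.

Let $b$ be the usual SPSA bias vector, with components $b_l=\frac16\big[L'''_{lll}(\theta^*)+3\sum_{i\ne l}L'''_{iil}(\theta^*)\big]$. Put $\bar\beta=1-2\gamma$.

**Theorem 1.** *Under C1–C3, SPSA1W has the following properties.*

*(a) $\hat\theta_k\to\theta^*$ almost surely.*

*(b) With $\mu=-c^2B^{-1}b$ if $\alpha=6\gamma$ and $\mu=0$ otherwise,*

$$k^{\beta/2}(\hat\theta_k-\theta^*)\xrightarrow{\rm dist}N\big(\mu,\ a^2c^{-2}v_*\,(2aH-\beta_+I)^{-1}\big). \tag{7}$$

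*(c) Suppose also that $\alpha<1$ and $\gamma\ge\frac16$. Let $\bar\theta_n=\sum_{k\le n}c_k^2\hat\theta_k/\sum_{k\le n}c_k^2$. With $\bar\mu=-2c^2H^{-1}b$ if $\gamma=\frac16$ and $\bar\mu=0$ otherwise,*

$$n^{\bar\beta/2}(\bar\theta_n-\theta^*)\xrightarrow{\rm dist}N\big(\bar\mu,\ \bar\beta c^{-2}v_*H^{-2}\big). \tag{8}$$

For Bernoulli perturbations, Spall's corrected result is (7) with $\sigma_\epsilon^2+L(\theta^*)^2$ in place of $v_*$. The mean is the same. Part (c) uses the averaging of Polyak and Juditsky (1992) in the weighted form of Dippon and Renz (1997).

We next compare with SPSA2 under the same noise and projection. To index its gains by measurements, let its $j$th iteration use measurements $2j-1$ and $2j$, step size $2a_{2j-1}$, and perturbation size $c_{2j-1}$. Put $v_2=R(0)-R(1)>0$.

**Corollary.** *Assume C1–C3. After $k$ measurements, SPSA2 satisfies (7) with $v_2$ in place of $v_*$. Moreover $v_*\le v_2$, with equality if and only if $R(l)=0$ for all $l\neq0$.*

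*If $\varrho=v_*/v_2$ is positive, run SPSA1W with coefficients $a\varrho^{\alpha-1}$ and $c\varrho^\gamma$. Its error after $n_1=\lfloor\varrho n_2\rfloor$ measurements and the SPSA2 error after $n_2$ measurements, both multiplied by $n_2^{\beta/2}$, have the same limit distribution. Thus equal accuracy is reached with*

$$\frac{n_1}{n_2}\to\frac{v_*}{R(0)-R(1)}\le1. \tag{9}$$

*If $v_*=0$, the same construction with any $\varrho>0$ gives the same limiting mean and zero limiting covariance.*

Unlike the ratio in Spall (1997), (9) does not depend on the loss. As in that paper, accuracy here refers to the limit distribution.

To ask whether $v_*$ can be lowered, one must limit the size of the probes, since a quadratic loss can be learned faster from distant measurements. Consider any procedure that measures at $x_k=\hat\theta_k+c_k\Delta_k$ and reports an estimate $T_n$ after $n$ measurements. Here $\hat\theta_k\in\Theta$, $\Delta_k\in[-1,1]^p$ and $T_n$ are arbitrary measurable functions of the available data and independent randomization. The procedure may know the noise law, and may know the loss up to translation.

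**Theorem 2.** *Assume C1 and C2, with independent standard normal $e_k$, no drift and $\min f>0$. Let $0<\gamma<\frac14$. Suppose that, under the loss $L(\cdot-t)$, for every $t$ in an open ball about $0$,*

$$\sum_{k\le n}\|\hat\theta_k-\theta^*-t\|^2=o_P\Big(\sum_{k\le n}c_k^2\Big),\qquad n^{\bar\beta/2}(T_n-\theta^*-t)\xrightarrow{\rm dist}N(\mu',M'), \tag{10}$$

*where $\mu'$ and $M'$ do not depend on $t$. Then*

$$(HM'H)_{ll}\ge\bar\beta c^{-2}v_*,\qquad l=1,\ldots,p. \tag{11}$$

*If $\gamma\ge\frac16$ and $4\gamma<\alpha<1$, then SPSA1W with $T_n=\bar\theta_n$ satisfies (10) on a small ball and gives equality for every $l$.*

The matrix $HM'H$ is the asymptotic covariance of the gradient at the estimate. When $H$ is diagonal, (11) also gives the least variance of each coordinate of the estimate.

By (6), $v_*=0$ exactly when $f$ has a zero. The rate itself can then improve. Fix $0<\lambda<\bar\lambda$ and $C_3>0$. Let $\mathcal L$ be the class of three times continuously differentiable losses with $\lambda I\preceq\nabla^2L\preceq\bar\lambda I$ and $\|L'''\|\le C_3$ on $\mathbb R^p$, and with $\|\theta^*\|\le1$.

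**Theorem 3.** *Let the noise be a zero-mean stationary Gaussian process, independent of the procedure's randomization, with no drift. Suppose that*

$$f(\omega)\asymp\prod_{i=1}^{J}|e^{\mathrm i\omega}-e^{\mathrm i\omega_i}|^{2\nu_i}$$

*for $J\ge1$ distinct frequencies $\omega_i$ and exponents $\nu_i>0$. Put $\nu=\max_i\nu_i$. Then, for fixed $p$,*

$$\inf\ \sup_{L\in\mathcal L}E\|T_n-\theta^*\|^2\asymp n^{-2(1+2\nu)/3}.$$

*The infimum is over all sequential procedures using $n$ measurements, with no restriction on the probes. The rate is attained by a block version of (1)–(2) that holds the iterate fixed within each block. It needs only $\lambda$, $\bar\lambda$ and positive lower and upper bounds on the $\nu_i$.*

With independent Gaussian noise, the minimax rate for this smoothness is $n^{-2/3}$ (Polyak and Tsybakov, 1990; see Zhang *et al.*, 2026, for the dependence on dimension). For $\epsilon_k=e_k-e_{k-1}$, Theorem 3 gives $n^{-2}$.

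## 4. Numerical example

Consider stable autoregressive noise $\epsilon_k=\phi_1\epsilon_{k-1}+\phi_2\epsilon_{k-2}+e_k$. We evaluate $v_*$ by an extreme-point calculation of the kind used by Kiefer and Wynn (1984).

The Cauchy–Schwarz inequality and the lemma in the Appendix give

$$\frac1{v_*}=\lim_{m\ {\rm even}}\ \frac1m\max_{u\in\{-1,1\}^m}u^T\Sigma_m^{-1}u .$$

Write $1/f(\omega)=q_0+2q_1\cos\omega+2q_2\cos2\omega$, and let $\rho_l=m^{-1}\sum_tu_tu_{t+l}$. Then

$$u^T\Sigma_m^{-1}u=\sum_{t\ge3}(u_t-\phi_1u_{t-1}-\phi_2u_{t-2})^2+O(1)=m(q_0+2q_1\rho_1+2q_2\rho_2)+O(1).$$

The identity $|u_tu_{t+1}+u_{t+1}u_{t+2}|=1+u_tu_{t+2}$ implies $2|\rho_1|\le1+\rho_2\le2$, up to $O(1/m)$. The vertices of this triangle are $(\cos\omega,\cos2\omega)$ for $\omega=0,\pi/2,\pi$. They are attained by repeating the patterns $++++$, $++--$ and $+-+-$. Hence

$$v_*=\min\{f(0),f(\pi/2),f(\pi)\}.$$

In particular, $v_*$ can exceed $\min f$. The following values are computed from the formulas, not from simulation.

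| $(\phi_1,\phi_2)$ | Noise variance | $v_2$ | $v_*$ | Limit of $n_1/n_2$ |
|---|---|---|---|---|
| $(0,0)$ | 1 | 1 | 1 | 1 |
| $(0.9,0)$ | 5.26 | 0.526 | 0.277 | 0.526 |
| $(0,0.8)$ | 2.78 | 2.78 | 0.309 | 0.111 |
| $(1,-0.8)$ | 4.02 | 1.79 | 0.128 | 0.071 |
| $(-0.9,0)$ | 5.26 | 10 | 0.277 | 0.028 |

## 5. Concluding remarks and extensions

Under C1–C3, a suitably tuned one-measurement recursion is asymptotically at least as efficient as SPSA2, whatever the value of $L(\theta^*)$. It is strictly more efficient whenever the noise is correlated.

The results are asymptotic, and the logarithmic block length may make the approach to (7) slow. The optimality in Theorem 2 concerns Gaussian noise and perturbations bounded in each coordinate. The best constants for other noise laws and other probe shapes are not determined here.

## APPENDIX: Derivations

The constant $C$ may change from line to line. At time $k$, the notation $X=\tilde O(x)$ means $(E\|X\|^2)^{1/2}\le Cx\log^C(k+2)$. We use three standard results.

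- Martingale differences satisfy $E|\sum X_i|^s\le2\sum E|X_i|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965).
- Suppose that nonnegative adapted variables satisfy $E(X_{j+1}\mid\mathcal G_j)\le X_j-Y_j+Z_j$ and $\sum Z_j<\infty$ a.s. Then $X_j$ converges and $\sum Y_j<\infty$ a.s. (Robbins and Siegmund, 1971).
- The row sums of a martingale difference array are asymptotically $N(0,M)$ if the summed conditional covariances tend in probability to a constant matrix $M$ and the summed $q$th absolute moments tend to zero, for some $q>2$ (Hall and Heyde, 1980, Corollary 3.1).

### A.1. The learned weights

Consider a window of $m=O(\log k)$ iterations starting at $k$. Its noise vector is $\Psi\mathbf e+\zeta$. Here $\mathbf e=(e_k,\ldots,e_{k+m-1})^T$, the matrix $\Psi$ is lower triangular with entries $\psi_{s-t}$, and $\zeta_t=\sum_{l\ge1}\psi_{t-1+l}e_{k-l}$.

The tails $\tau_l=\sum_{i\ge l}|\psi_i|$ are summable. For $w\in\mathcal W_m$, the coefficient of $e_{k-l}$ in $w^T\zeta$ has magnitude at most $m^{1/4}\tau_l$. Therefore

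$$(w^T\zeta)^2\le Cm^{1/2}\sum_{l\ge1}\tau_le_{k-l}^2,\qquad 0\le w^T\Sigma_mw-\|\Psi^Tw\|^2\le Cm^{1/2}. \tag{A1}$$

All probes lie in a compact set, so $y_k$ is bounded in mean square. The movement of the iterate over the window is thus at most

$$D=\sum_{i=k}^{k+m-1}a_i\|\hat g_i\|=\tilde O(k^{\gamma-\alpha}). \tag{A2}$$

**Lemma.** *As $m\to\infty$ through even values, $\min_{w\in\mathcal W_m}w^T\Sigma_mw/m\to v_*$. Moreover, $\|\Psi^Tw^{(r)}\|^2/m_r\to v_*$ a.s.*

*Proof.* The minimum is at least $v_*$ by (5). Conversely, fix $u\in\mathbb R^\ell$ with $\|u\|_1=\ell$. Concatenate $K=\lfloor m/(2\ell)\rfloor$ copies of $\pm u$. The quadratic form averages to $Ku^T\Sigma_\ell u$ over the choices of signs, so some concatenation $u'$ has at most this value.

The vector $(u',-u',0,\ldots,0)\in\mathbb R^m$ has zero sum. The cross term between its two halves is $O(1)$, because $\sum_l|l||R(l)|<\infty$. After multiplication by $m/(2K\ell)\to1$, it lies in $\mathcal W_m$ for large $m$. The upper limit of the minimum is therefore at most $u^T\Sigma_\ell u/\ell$. Taking the infimum over $u$ and $\ell$ proves the first claim.

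Now consider the $N=2^{r-1}/m$ windows in (3), where $m=m_r$. For any two fixed positions relative to the start of a window, the variables $e_se_t-1_{\{s=t\}}\sigma_s^2$ form martingale differences as the window advances. They are bounded in $L^{q/2}$. By the von Bahr–Esseen inequality, their average has $L^1$ norm $O(N^{2/q-1})$, uniformly in the positions. Since $m^2N^{2/q-1}$ is summable in $r$, almost surely

$$\Big\|\frac1N\sum_i\mathbf e_i\mathbf e_i^T-I\Big\|\to0,\qquad \sup_{w\in\mathcal W_m}\frac1N\sum_i(w^T\zeta_i)^2=O(m^{1/2}).$$

The second statement uses (A1) and the boundedness of $\sigma_s^2$.

Because $w$ has zero sum, the loss and drift contribute to $w^TY_i$ at most $m$ times their oscillation over the window. By (A2), C2 and the decay of $c_k$, the mean square of this bound decreases geometrically in $r$. Its squared average over the windows therefore tends to zero a.s. Hence, almost surely and uniformly on $\mathcal W_m$,

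$$\Big(\frac1N\sum_i(w^TY_i)^2\Big)^{1/2}=(1+o(1))\|\Psi^Tw\|+O(m^{1/4}).$$

Divide by $\sqrt m$, minimize, and apply (A1) and the first claim. ∎

### A.2. Proof of Theorem 1

Let block $j$ have first iteration $k=k_j$, length $m$, weights $w$ and drift vector $\mathbf d$. Put $z_j=\hat\theta_k-\theta^*$ and $h_j=ma_k$, and let $D_j$ be given by (A2). Then $h_j\to0$ and $\sum h_j=\infty$. Let $\mathcal G_j$ be generated by the earlier directions and the $e_l$ with $l<k$.

Within the block, $a_i/c_i$ and $c_i$ change by a relative amount $O(m/k)$, and the iterate moves by at most $D_j$. Freezing these quantities and using (4) gives

$$\sum_ia_i\hat g_i=h_j(G_j+\delta_j)+\frac{a_k}{c_k}\,\xi_j\,w^T(\Psi\mathbf e+\zeta+\mathbf d).$$

Here $G_j$ is the first term on the right of (4), evaluated at $(\hat\theta_k,c_k)$, and

$$\delta_j=\tilde O(k^{\gamma-1}+k^{2\gamma-\alpha})=\tilde O(k^{-\beta}).$$

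The vector $G_j$ is bounded. Taylor's theorem gives $E(G_j\mid\mathcal G_j)=g(\hat\theta_k)+c_k^2b^{(j)}$, where $b^{(j)}$ is bounded and tends to $b$ whenever $z_j\to0$. Thus

$$\sum_ia_i\hat g_i=h_j\big[g(\hat\theta_k)+c_k^2b^{(j)}+\delta_j\big]+\frac{a_k\sqrt m}{c_k}(\eta_j+\eta_j'), \tag{A3}$$

where

$$\eta_j=\frac{\xi_j\,w^T\Psi\mathbf e}{\sqrt m},\qquad \eta'_j=\frac{\xi_j\,w^T(\zeta+\mathbf d)}{\sqrt m}+c_k\sqrt m\,[G_j-E(G_j\mid\mathcal G_j)].$$

Both have conditional mean zero given $\mathcal G_j$. For $\eta_j$ this follows from C2, and for $\eta'_j$ from the independence of $\xi_j$. By (A1) and the drift condition, $E\|\eta'_j\|^2\to0$.

**Part (a).** By C1 and compactness, $(\theta-\theta^*)^Tg(\theta)\ge\kappa\|\theta-\theta^*\|^2$ on $\Theta$ for some $\kappa>0$. The projection is nonexpansive. Expanding the squared error at each iteration and summing over the block gives

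$$\|z_{j+1}\|^2\le\|z_j\|^2-2z_j^T\sum_ia_i\hat g_i+3D_j^2.$$

Insert (A3). Use $Cc_k^2\|z_j\|\le\kappa\|z_j\|^2+C'c_k^4$, the inequality $4\gamma\ge\beta$, and (A2). This yields

$$E(\|z_{j+1}\|^2\mid\mathcal G_j)\le(1-\kappa h_j)\|z_j\|^2+h_jZ_j,\qquad EZ_j\le Ck^{-\beta}\log^C(k+2), \tag{A4}$$

with $Z_j\ge0$. Since $\alpha+\beta>1$, both $\sum h_jEZ_j$ and $\sum ED_j^2$ are finite. The Robbins–Siegmund theorem gives $z_j\to0$ a.s., and also $D_j\to0$ a.s. This proves (a). It also shows that the projection acts only finitely often.

**Part (b).** Multiply $\eta_j$ by the $\mathcal G_j$-measurable indicator of $\|\Psi^Tw\|^2/m\le v_*+1$. By the lemma, this alters only finitely many terms a.s. Burkholder's and Minkowski's inequalities then give $\sup_jE\|\eta_j\|^q<\infty$.

On the event just specified, indexing entries by their iterations,

$$E(\eta_j\eta_j^T\mid\mathcal G_j)=\frac1m\sum_s(\Psi^Tw)_s^2\,E(\xi_j\xi_j^T\sigma_s^2\mid\mathcal G_j).$$

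Dominated convergence gives $E\sup_{s\ge k}|\sigma_s^2-1|\to0$. With the lemma, it follows that the conditional covariance tends to $v_*I$ in $L^1$. Consequently

$$\sum_i\pi_{ij}\big[E(\eta_i\eta_i^T\mid\mathcal G_i)-v_*I\big]\xrightarrow{P}0 \tag{A5}$$

for all deterministic $\pi_{ij}\ge0$ with $\sup_j\sum_i\pi_{ij}<\infty$ and $\max_i\pi_{ij}\to0$.

Put $V_j=k_j^{\beta/2}z_j$. We have $(k_{j+1}/k_j)^{\beta/2}=1+h_j[\beta_+/(2a)+o(1)]$ and $g(\hat\theta_k)=(H+o(1))z_j$. Also $k_{j+1}^{\beta/2}c_k^2b^{(j)}\to-B\mu$. Hence, almost surely for all large $j$,

$$V_{j+1}=[I-h_j(B+o(1))]V_j+h_j(B\mu+o(1))-h_j\tilde\delta_j-s_j\sqrt{h_j}\,(\eta_j+\eta_j').$$

Here $\tilde\delta_j=\tilde O(k^{-\beta/2})$, and $s_j\to\sqrt a/c$ is deterministic.

Starting from zero at an index beyond which $h_j\|B\|<1$, define

$$U_{j+1}=(I-h_jB)U_j+h_jB\mu-s_j\sqrt{h_j}\,\eta_j,$$

$$U'_{j+1}=(I-h_jB)U'_j-h_j\tilde\delta_j-s_j\sqrt{h_j}\,\eta'_j.$$

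Orthogonality of martingale differences and Minkowski's inequality give $E\|U_j\|^2=O(1)$ and $E\|U_j'\|^2\to0$. Also $EU_j\to\mu$.

For eigenvalues $\lambda',\lambda''$ of $B$, consider the weights

$$\pi_{ij}=s_i^2h_i\prod_{i<l<j}(1-h_l\lambda')(1-h_l\lambda'').$$

Their maximum over $i$ tends to zero, and their sum tends to $ac^{-2}/(\lambda'+\lambda'')$. In particular $\sum_i\pi_{ij}^{q/2}\to0$. In an eigenbasis of $B$, (A5) and the martingale central limit theorem now give

$$U_j\xrightarrow{\rm dist}N\big(\mu,\ ac^{-2}v_*(2B)^{-1}\big),$$

which is the law in (7).

The difference $W_j=V_j-U_j-U'_j$ eventually satisfies

$$\|W_{j+1}\|\le(1-\kappa'h_j)\|W_j\|+h_j\varepsilon_j(1+\|U_j\|+\|U'_j\|),$$

where $\kappa'>0$ and $\varepsilon_j\to0$ a.s. By Egorov's theorem, outside an event of arbitrarily small probability this holds from a fixed index on, with deterministic $\varepsilon_j\to0$. Iterating and using the moment bounds gives $W_j\to0$ in probability. Finally, $k^{\beta/2}D_j=\tilde O(k^{-\alpha/2})$, which extends the limit from the starts of blocks to all iterations.

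**Part (c).** Since $\alpha<1$, we have $m/k=o(h_j)$. Induction in (A4), together with (A2), gives

$$\hat\theta_k-\theta^*=\tilde O(k^{-\beta/2}). \tag{A6}$$

For all but finitely many blocks, (A3) gives

$$\frac{c_k^2}{a_k}(z_j-z_{j+1})=mc_k^2\big[Hz_j+O(\|z_j\|^2)+\delta_j\big]+mc_k^4b^{(j)}+c_k\sqrt m\,(\eta_j+\eta'_j).$$

Sum over the blocks completed by time $n$. The following contributions are $o_P(n^{\bar\beta/2})$.

- The left side is $\tilde O(n^{\beta/2})$, by summation by parts and (A6).
- The terms in $\|z_j\|^2$ and $\delta_j$ have total $L^1$ norm $O(n^{1-\alpha}\log^Cn)$, and $1-\alpha<\bar\beta/2$.
- By (A2), the same bound covers replacing $\sum_j mc_k^2z_j$ by $\sum_{k\le n}c_k^2(\hat\theta_k-\theta^*)$.
- The sum involving $\eta'_j$ has mean square $o(n^{\bar\beta})$.

Next, $n^{-\bar\beta/2}\sum_j mc_k^4b^{(j)}$ tends to $3c^4b$ if $\gamma=\frac16$, and to zero otherwise. By (A5), $n^{-\bar\beta/2}\sum_j c_k\sqrt m\,\eta_j$ tends in law to $N(0,c^2v_*I/\bar\beta)$. Since $\sum_{k\le n}c_k^2\sim c^2n^{\bar\beta}/\bar\beta$, solving for $\bar\theta_n-\theta^*$ gives (8). ∎

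### A.3. Proof of the Corollary

The SPSA2 step has the form (A3) with $m=2$, $w=(1,-1)^T$ and $\delta_j=0$. The term $w^T\zeta$ is no longer negligible, so we move it from $\eta'_j$ to $\eta_j$. Then $\eta_j$ is a martingale difference bounded in $L^q$. Up to an error vanishing in $L^1$, its conditional covariance is $\frac12[\|\Psi^Tw\|^2+(w^T\zeta)^2]I$.

Expand $(w^T\zeta)^2$ in the products $e_{k-l}e_{k-l'}$. The coefficients are fixed and absolutely summable. By the von Bahr–Esseen inequality, the $\pi_{ij}$-weighted sum of each centered product has $L^1$ norm at most $C(\sum_i\pi_{ij}^{q/2})^{2/q}$, which tends to zero. Hence (A5) holds with $\frac12w^T\Sigma_2w=v_2$ in place of $v_*$. The proofs of (a) and (b) then apply, with no truncation of $\eta_j$.

Taking $w=(1,-1)^T$ in (5) gives $v_*\le v_2$. Suppose that equality holds, and consider the vectors $w$ made of $m/2$ pairs $\pm(1,-1)$. Their quadratic forms average to $mv_2$, and none is below $mv_*$. Each therefore minimizes $w^T\Sigma_mw$ subject to $\|w\|_1=m$, and the Lagrange condition gives $\Sigma_mw=v_*w$.

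Subtracting two such equations shows that $(1,-1,0,\ldots,0)^T$ is an eigenvector of $\Sigma_m$ for every even $m$. Thus $R(1)=R(2)=\cdots$, and summability forces these values to vanish. The converse follows from (6).

The remaining assertions follow by inserting the rescaled gains in (7). ∎

### A.4. Proof of Theorem 2

**An information bound.** We first show that

$$\sup_{|u_k|\le c_k}u^T\Sigma_n^{-1}u\le\frac{1+o(1)}{v_*}\sum_{k\le n}c_k^2. \tag{A7}$$

Fix $m$ and extend $w\in\mathbb R^n$ by zeros. Let $S$ range over the intervals of $m$ consecutive integers that meet $[1,n]$. By (5) and $\min f>0$,

$$v_*\sum_S\frac{\|w_S\|_1^2}{m^2}\le\frac1m\sum_Sw_S^T\Sigma_mw_S=\sum_{s,t}w_sw_tR(s-t)\Big(1-\frac{|s-t|}m\Big)_+\le\Big(1+\frac Cm\Big)w^T\Sigma_nw.$$

Let $c_S$ be the largest $c_k$ with $k\in S\cap[1,n]$. Then $|u^Tw|\le\sum_Sc_S\|w_S\|_1/m$ and $\sum_Sc_S^2\le mc^2+\sum_{k\le n}c_k^2$. Apply the Cauchy–Schwarz inequality and the identity $u^T\Sigma_n^{-1}u=\sup_w(u^Tw)^2/(w^T\Sigma_nw)$. Letting $n\to\infty$ and then $m\to\infty$ proves (A7).

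**Two nearby losses.** Write $P_t$ for the law under $L(\cdot-t)$. Let $t_n=t+n^{-\bar\beta/2}H^{-1}\iota_l$, where $\iota_l$ is the $l$th unit vector. By Taylor's theorem,

$$u_k:=L(x_k-t_n)-L(x_k-t)=-n^{-\bar\beta/2}\Big[c_k\Delta_{kl}+O\big(c_k^2+\|\hat\theta_k-\theta^*-t\|+n^{-\bar\beta/2}\big)\Big].$$

The remainder vector has Euclidean norm $o_P(1)$, by (10) and $\bar\beta>\frac12$. Fix $\kappa>0$ with $\kappa^2>c^2/(\bar\beta v_*)$. By (A7) and $\|\Sigma_n^{-1}\|\le1/\min f$, the event $\Omega_n=\{u^T\Sigma_n^{-1}u\le\kappa^2\}$ has $P_t$-probability tending to one.

Factor $\Sigma_n=\Gamma\Gamma^T$ with $\Gamma$ lower triangular. Under $P_t$, the entries of $\tilde e=\Gamma^{-1}\epsilon$ are independent standard normal variables, and $\tilde u=\Gamma^{-1}u$ is predictable. Since each probe depends only on earlier measurements and the randomization,

$$\frac{dP_{t_n}}{dP_t}=\exp\Big(\sum_k\tilde u_k\tilde e_k-\frac12\sum_k\tilde u_k^2\Big).$$

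Stop the first sum just before $\sum\tilde u_k^2$ would exceed $\kappa^2$. Add one independent standard normal variable, with a coefficient that brings the sum of squared coefficients to exactly $\kappa^2$. The exponential martingale identity shows that the result $X$ is $N(0,\kappa^2)$.

For any event $A_n$ determined by the experiment, integrating out the added variable gives

$$P_{t_n}(A_n)\ge E_t\big[1_{A_n\cap\Omega_n}e^{X-\kappa^2/2}\big]\ge\Phi\big(\Phi^{-1}(P_t(A_n\cap\Omega_n))-\kappa\big). \tag{A8}$$

Here $\Phi$ is the standard normal distribution function. The second inequality holds because, among events of given probability, a lower tail of $X$ minimizes the expectation.

**The variance bound.** We use the device of Bahadur (1964). Put $s=(HM'H)_{ll}^{1/2}$, with the convention $1/0=\infty$, and

$$X_n(t)=\iota_l^TH\big[n^{\bar\beta/2}(T_n-\theta^*-t)-\mu'\big].$$

By (10), the functions $t\mapsto P_t(X_n(t)\le-\frac12)$ converge pointwise to $\Phi(-1/(2s))$, hence also in $L^1$ on the ball. Their translates by $t_n-t$ converge in $L^1$ on a smaller ball. So for some $t$, along a subsequence,

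$$P_{t_n}\big(X_n(t_n)\le-\tfrac12\big)\to\Phi(-1/(2s)).$$

This event equals $A_n=\{X_n(t)\le\frac12\}$, and $P_t(A_n)\to\Phi(1/(2s))$. Now (A8) forces $s>0$ and $1/s\le\kappa$. Letting $\kappa^2$ decrease to $c^2/(\bar\beta v_*)$ proves (11).

**Attainment.** By compactness and $H\succ0$, C1 persists under small translations of $L$. The stated gains satisfy C3 and $\beta>2\gamma$. Hence (A6) gives the first condition in (10). The second condition and equality in (11) follow from (8). ∎

### A.5. Proof of Theorem 3

**Lower bound.** For $w\in\mathbb R^n$, let $W(\omega)=\sum_tw_te^{\mathrm it\omega}$, so that $|W|^2\le n\|w\|^2$. Equal arcs centered at the zeros of $f$, of total length $\pi/n$, therefore carry at most half of $\int|W|^2=2\pi\|w\|^2$. Outside them, $f\gtrsim n^{-2\nu}$. It follows that $\|\Sigma_n^{-1}\|\le Cn^{2\nu}$.

Fix a smooth compactly supported $\varphi$ with $\nabla\varphi(0)\ne0$, and let $s=n^{-(1+2\nu)/6}$. For a small fixed $\delta>0$, both

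$$L_0(\theta)=\tfrac14(\lambda+\bar\lambda)\|\theta\|^2\quad\text{and}\quad L_1(\theta)=L_0(\theta)+\delta s^3\varphi(\theta/s)$$

belong to $\mathcal L$. Their minimizers are at least $\|\nabla L_1(0)\|/\bar\lambda\gtrsim s^2$ apart. By the likelihood formula in A.4, the Kullback–Leibler divergence of the two experiments is at most $Cn^{1+2\nu}s^6=C$, for every procedure.

Two laws with divergence at most $C$ cannot be tested with both error probabilities below $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). The worst-case mean-square error is therefore $\gtrsim s^4$.

**The procedure.** Fix a smooth nonzero function $\chi\ge0$ with compact support in $(0,1)$, and integers $K$ and $T$ specified below. Start at $\theta=0$. For $m=2^r$, with $r$ increasing from a sufficiently large fixed value, carry out three steps.

1. Take $2Km$ measurements at the current point and split them into $K$ segments of length $2m$. For the $l$th segment, which follows time $k$, compute
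$$Z_l(\omega)=\sum_{t=1}^m\chi(t/m)e^{\mathrm i\omega t}(\epsilon_{k+t}-\epsilon_{k+m+t}).$$
This is observable because the loss cancels.

2. Let $\hat\omega$ minimize $S(\omega)=\sum_l|Z_l(\omega)|^2$ over the grid of multiples of $2\pi/m$. Put $\hat c=(S(\hat\omega)/m^2)^{1/6}$. Define real vectors by $w'_t+\mathrm iw''_t=\chi(t/m)e^{\mathrm i\hat\omega t}$, and let $w=(w',-w',w'',-w'')$. This vector has zero sum, and $\|w\|_1\gtrsim m$.

3. Repeat the following $T$ times. Draw $\xi$ uniformly from $\{-1,1\}^p$, measure at the $4m$ points $\theta+\hat c\operatorname{sgn}(w_t)\xi$, and update
$$\theta\leftarrow\theta-\frac{\lambda}{p\bar\lambda^2}\,\xi\,\frac{\sum_tw_ty_t}{\hat c\,\|w\|_1}.$$

At time $n$, report the result of the last completed stage.

**Moments of $S$.** Put

$$F(\omega)=m\prod_i\big(m^{-1}+|e^{\mathrm i\omega}-e^{\mathrm i\omega_i}|\big)^{2\nu_i},\qquad Q(\omega)=\sum_t\chi(t/m)e^{\mathrm i\omega t}.$$

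For $u\in\mathbb C^K$ and $P_u(z)=(1-z)\sum_lu_lz^{2l}$, the spectral representation gives

$$E\Big|\sum_lu_lZ_l(\omega)\Big|^2=\frac1{2\pi}\int|Q(\omega-\omega')|^2\,|P_u(e^{-\mathrm im\omega'})|^2f(\omega')\,d\omega'\asymp F(\omega)\|u\|^2. \tag{A9}$$

For the upper estimate, measure distances on the circle. Then $f(\omega')\le Cm^{-1}F(\omega)(1+m|\omega-\omega'|)^{2\sum\nu_i}$. Repeated summation by parts gives $|Q(x)|\le C_Nm(1+m|x|)^{-N}$ for every $N$. Integrating proves the estimate.

For the lower estimate, $|Q(\omega-\omega')|\gtrsim m$ when $|\omega'-\omega|\le1/m$. Delete from this interval the arcs of length $1/(Jm)$ centered at the zeros. An interval of length at least $1/((J+1)m)$ remains, and on it $f\gtrsim F(\omega)/m$. By equivalence of norms on polynomials of bounded degree, the integral of $|P_u(e^{-\mathrm im\omega'})|^2$ over it is $\gtrsim\|u\|^2/m$. This proves (A9).

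Let $\kappa$ be the lower constant in (A9). The real quadratic form $u\mapsto\operatorname{var}\operatorname{Re}\sum_lu_lZ_l$ on $\mathbb R^{2K}$ has at least $K$ eigenvalues of size at least $\kappa F/2$. Otherwise the span of the smaller ones would contain both $u$ and $\mathrm iu$ for some $u\neq0$, contradicting (A9).

Thus $S/F$ stochastically dominates a fixed multiple of a chi-square variable with $K$ degrees of freedom. Its negative moments of each order below $K/2$ are bounded uniformly in $m$ and $\omega$. By Gaussianity and (A9), so are its positive moments of each order.

**The selected frequency.** Let $\omega_0$ minimize $F$ on the grid, and put $F_0=F(\omega_0)\asymp m^{1-2\nu}$. Choose $\sigma>1+1/(2\min_i\nu_i)$ and $K>8\sigma$. By Markov's and the Cauchy–Schwarz inequalities,

$$P(\hat\omega=\omega)\le E\big[(S(\omega_0)/S(\omega))^{2\sigma}\big]\le C\,(F_0/F(\omega))^{2\sigma}.$$

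Let $Z$ be the noise statistic of step 1, formed on any later segment. Hölder's inequality with exponents $4,4,2$ requires no independence, and gives

$$E\big[|Z(\hat\omega)|^2S(\hat\omega)^{-1/3}\big]\le CF_0^{2/3}\sum_\omega\big(F_0/F(\omega)\big)^{\sigma-2/3}\le CF_0^{2/3}. \tag{A10}$$

The sum is bounded because $F_0/F(\omega)\le C(1+m|\omega-\omega_i|)^{-2\nu_i}$, where $\omega_i$ is the zero nearest to $\omega$. In addition, $S(\hat\omega)\le S(\omega_0)$ gives $E\hat c^4\le C(F_0/m^2)^{2/3}$.

**The error recursion.** As in (4), the quotient in step 3 equals

$$\xi^Tg(\theta)+O(\hat c^2)+\frac{w^T\epsilon}{\hat c\,\|w\|_1}.$$

Here $w^T\epsilon$ is the real part of one statistic $Z(\hat\omega)$ plus the imaginary part of another. By (A10) and the bound on $E\hat c^4$, the last two terms have root mean square at most $C(F_0/m^2)^{1/3}\le Cm^{-(1+2\nu)/3}$.

Without these two terms, an update multiplies the mean-square error by at most $\rho^2=1-\lambda^2/(p\bar\lambda^2)<1$. This follows from $E\xi\xi^T=I$, $\|\xi\|^2=p$ and the Hessian bounds. By Minkowski's inequality, the root-mean-square error $\mathcal E_r$ after stage $r$ satisfies

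$$\mathcal E_r\le\rho^T\mathcal E_{r-1}+C\,2^{-r(1+2\nu)/3}.$$

Use the known upper bound on $\nu$ to choose $T$ with $\rho^T<2^{-(1+2\nu)/3}$. Then $\mathcal E_r\le C2^{-r(1+2\nu)/3}$, uniformly over $\mathcal L$. The last stage completed by time $n$ has $2^r\asymp n$, which proves the upper bound. ∎
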